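# Trajectory-Aware Traces Attain the Minimax Sample Complexity of Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy methods control variance by cutting Importance Sampling (IS) ratios, either one decision at a time or according to the whole trajectory. We determine how much data the best method needs under linear function approximation, and how the two kinds of cutting compare. The features need only represent the value function of the target policy. Let $q\in(1,2)$ solve $\mathbb E_\mu[(\gamma\rho)^q]=1$, where $\gamma$ is the discount factor and $\rho$ is the IS ratio, and let $\nu=(2-q)/(2q-2)$. With $d$ features of leverage $\kappa$, episodes of length at most $H$, and noise variance $\sigma^2$, the minimax number of transitions needed for accuracy $\epsilon$ is
$$H\kappa+\kappa^{\nu+1}+d^{\max(1-\nu,\,0)}\,\kappa^{\nu}\sigma^2/\epsilon^2,$$
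up to powers of $\log\kappa$. The lower bound holds for every estimator. Least-squares temporal-difference learning attains it with a single bounded, trajectory-aware weight. Among ordinary eligibility traces, Recency-Bounded Importance Sampling becomes optimal once its threshold is raised. In contrast, every per-decision trace has worst-case error exponential in $H$. Its $n$-step variants have a strictly larger exponent than $\nu$ unless all nonzero ratios are equal.

## 1. Introduction

A reinforcement learning agent often has to predict the outcome of one policy from experience gathered under another. Temporal-difference (TD) methods do this by bootstrapping, and Importance Sampling (IS) lets them look several steps ahead without bias. Products of IS ratios have high variance, so practical algorithms cut them. *Per-decision* methods such as Tree Backup (Precup et al., 2000) and Retrace (Munos et al., 2016) cut each ratio separately. Daley et al. (2023) studied *trajectory-aware* methods, which cut according to the history, and proposed Recency-Bounded Importance Sampling (RBIS). Their theory concerns expected tabular updates, and their evidence for faster learning is experimental. It leaves open whether trajectory awareness provably saves data, which trace is best, and what happens under function approximation.

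Function approximation makes off-policy evaluation hard. Even with well-conditioned linear features that represent the value function exactly, the number of samples needed can be exponential in the horizon (Wang et al., 2021) or infinite (Amortila et al., 2020). Polynomial guarantees have relied on further structure, such as Bellman completeness (Duan & Wang, 2020), or concentrability together with linear values for *all* policies (Tkachuk et al., 2025). Without such structure, bounds for least-squares TD involve the inverse of a matrix that may be singular (Perdomo et al., 2023; Amortila et al., 2026).

Emphatic TD restores invertibility, but its trace can have infinite variance (Sutton et al., 2016). Decaying that trace faster can forfeit stability (Hallak et al., 2016). The guarantee for truncating it uses a window that depends on the probability of the rarest state (Zhang & Whiteson, 2022). The guarantee for restarting it periodically has a slower rate when the policies differ substantially (Guan et al., 2022). None of these results identifies how much data is necessary.

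We determine the minimax sample complexity for trajectories drawn from a known behavior policy. It is a polynomial in the conditioning of the features, and its exponent is an explicit function of the discount and the action probabilities. We give a trajectory-aware estimator that attains it. We then compare the two classes of Daley et al. (2023). RBIS with a raised threshold is optimal in its class and has the minimax exponent, whereas per-decision traces generally do not.

## 2. Preliminaries

We consider finite episodic Markov Decision Processes (MDPs) with random rewards and discount $\gamma\in(0,1)$. Every episode of a given MDP has the same length $\ell\le H$, and the timestep is part of the state. We write $X_t=(S_t,A_t)$. The behavior policy $\mu$ covers the target policy $\pi$, and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. Expectations are under $\mu$ unless marked otherwise, and
$$\|f\|_\mu^2=\frac1\ell\sum_{t=0}^{\ell-1}\mathbb E[f(X_t)^2].$$

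A feature map $\phi$ assigns a vector to each state-action pair. Let $\phi_t=\phi(X_t)$, and assume that $\Sigma=\frac1\ell\sum_t\mathbb E[\phi_t\phi_t^\top]$ is invertible. The *leverage* of the features is $\max_x\phi(x)^\top\Sigma^{-1}\phi(x)$. This is the scale-free form of the usual feature-coverage assumption, and it is never smaller than the dimension. A problem is *realizable* if $Q^\pi=\phi^\top\theta^*$ for some $\theta^*$.

Let $\psi_t=\gamma\sum_a\pi(a|S_{t+1})\phi(S_{t+1},a)$, with $\psi_t=0$ on the last step of an episode. The TD error is
$$\delta_t(\theta)=R_t+\psi_t^\top\theta-\phi_t^\top\theta .$$
Let $\xi_t$ be the TD error of the true function $Q^\pi$. Given the history through $X_t$, it has mean zero, and we assume that its variance is at most $\sigma^2$.

To specify how far off-policy the data are, fix two action distributions $\pi_0$ and $\mu_0>0$. Put $\rho(a)=\pi_0(a)/\mu_0(a)$ and
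$$\Lambda(u)=\log\sum_a\mu_0(a)\,(\gamma\rho(a))^u,\qquad u>0 .$$
We assume $\Lambda(2)>0$, which means that the variance of discounted IS products grows exponentially. The function $\Lambda$ is convex and $\Lambda(1)=\log\gamma<0$. It therefore has exactly one root $q\in(1,2)$, and $\Lambda'(q)>0$. This root is familiar as the tail index of random products (Kesten, 1973). Define
$$\nu=\frac{2-q}{2(q-1)} .$$
Equivalently, $\nu+1=D_q(\pi_0\|\mu_0)/(2\log(1/\gamma))$, where $D_q$ is the Rényi divergence of order $q$.

**Condition 2.1.** $\mathbb E[(\gamma\rho_t)^q\mid S_t=s]\le1$ for every state $s$.

A bound on the IS ratios implies this condition for some $q>1$ that does not depend on the number of states. Under the condition, Hölder's inequality gives, for $1<u<q$,
$$\mathbb E[(\gamma\rho_t)^u\mid S_t]\le\zeta:=\gamma^{(q-u)/(q-1)}<1. \tag{1}$$

Let $\mathcal P$ be the class of realizable problems that satisfy Condition 2.1 and have dimension at most $d$, leverage at most $\kappa$, episode length at most $H$, and noise variance at most $\sigma^2$. As in linear regression, the size of $\theta^*$ is unrestricted. Our upper bounds hold on all of $\mathcal P$. Our lower bounds use only problems whose policies equal $\pi_0$ and $\mu_0$ in every state.

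An estimator with budget $n$ is given $\phi$, $\pi$, $\mu$, and $\lfloor n/\ell\rfloor$ independent episodes. The *minimax sample complexity* $n^*(\epsilon)$ is the least budget for which some estimator achieves $\|\phi^\top\hat\theta-Q^\pi\|_\mu\le\epsilon$ with probability at least $2/3$ on every problem in $\mathcal P$.

Throughout, constants depend only on $\gamma,\pi_0,\mu_0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide constants and constant powers of $\log\kappa$. We assume $\kappa\ge\kappa_0$, $1\le d\le\kappa$, and $H\ge C_0\log\kappa$, for sufficiently large constants $\kappa_0$ and $C_0$. We write $x_+=\max(x,0)$.

## 3. The Ratio Tightrope

In the Tightrope Problem of Daley et al. (2023), reward follows one particular sequence of actions. We generalize it by rewarding any sequence whose discounted IS product becomes large.

Fix a level $L>1$ and let $N=\lceil2\log L/\Lambda'(q)\rceil$. An episode has steps $0,\dots,N$, and the policies are $\pi_0$ and $\mu_0$ everywhere. The action $A_0$ has no effect, and the state $S_t$ records $t$ and $A_1,\dots,A_{t-1}$. Define
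$$Y_t=\prod_{i=1}^t\gamma\rho_i,\qquad \tau=\inf\{t:Y_t\ge L\}.$$
If $\tau\le N$, we call $X_\tau$ a *goal*. Let $\alpha=\Pr(\tau\le N)$. Let $h$ be the action-value function of $\pi$ when goals pay $1$ and all other pairs pay $0$, and let $h_0=h(X_0)$.

**Lemma 3.1.** *There is a constant $c_0>0$ such that the following hold for every $\kappa'\ge\kappa_0$ and $L=(\kappa'/\log^2\kappa')^{1/(2q-2)}$.*

*(a) $N+1\le C_0\log\kappa'$ and $\alpha\le L^{-q}$.*

*(b) $0\le h(X_k)\le\min\big(1,(Y_k/L)^{q-1}\big)$ for all $k$, and $h_0\ge c_0L^{1-q}$.*

*(c) Every scalar feature $f$ with $|f|\le1$ and $f(X_0)\ge h_0/2$ has leverage at most $\kappa'$.*

The proof is in Appendix A. Suppose that $h$ is the only feature and that the reward at the goal is unknown. The feature is well covered by the data, but the TD error is zero for every $\theta$ at every pair other than a goal. The agent therefore learns nothing until it reaches a goal, which takes about $L^q\approx\kappa^{\nu+1}$ episodes. We will show that no problem in $\mathcal P$ is much harder.

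## 4. Classifying Off-Policy Algorithms

The algorithms we study form a trace vector $z_t$ and solve
$$\sum_t z_t\,\delta_t(\hat\theta)=0, \tag{2}$$
where the sum runs over the data. This is least-squares TD (Bradtke & Barto, 1996; Boyan, 1999). It finds the point at which the semi-gradient updates sum to zero. An eligibility trace has the form
$$z_t=\sum_{k\le t}w_{k,t}\phi_k,\qquad w_{k,t}=\gamma^{t-k}\beta_{k,t},\qquad\beta_{k,k}=1,$$
where $k$ ranges over the current episode. A *rule* computes $\beta_{k,t}$ from the sequence of actions and action distributions at steps $k+1,\dots,t$. It may be tuned to all parameters of $\mathcal P$.

**Per-decision rules:** $\beta_{k,t}=\prod_{i=k+1}^tc(A_i)$ with $0\le c(A_i)\le\rho_i$. The coefficient may also depend on the two action distributions at $S_i$. Examples are IS, Tree Backup, and Retrace.

**Lagged per-decision rules:** $\beta_{k,t}=\prod_{i=k+1}^tc_{i-k}(A_i)$ with the same bounds. This class adds the $n$-step versions of those methods and arbitrary decay schedules.

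**Trajectory-aware rules:** any rule with $0\le\beta_{k,t}\le\beta_{k,t-1}\rho_t$. This is the convergence condition of Daley et al. (2023); see also Munos et al. (2016, Theorem 1). The class contains the two above, as well as Recursive Retrace and RBIS. The latter sets $\beta_{k,t}=\min(\lambda^{t-k},\beta_{k,t-1}\rho_t)$.

**Raised RBIS:** the same recursion with a higher threshold,
$$\beta_{k,t}=\min\big(B\gamma^{-(t-k)},\ \beta_{k,t-1}\rho_t\big),\qquad B=(4\kappa)^{1/(2q-2)} .$$
It cuts only when the discounted weight would exceed $B$.

To compare rules, define
$$G=\frac1\ell\,\mathbb E\sum_{t<\ell}z_t(\phi_t-\psi_t)^\top,\qquad \Gamma=\frac1\ell\,\mathbb E\sum_{t<\ell}\xi_t^2z_tz_t^\top .$$
If $G$ is invertible, the central limit theorem over episodes shows that $\sqrt n(\hat\theta-\theta^*)$ has a Gaussian limit with covariance $G^{-1}\Gamma G^{-\top}$. The *asymptotic risk* is $\operatorname{tr}(\Sigma G^{-1}\Gamma G^{-\top})$, or $\infty$ if $G$ is singular. Let $\mathcal V(\beta)$ be its supremum over $\mathcal P$.

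## 5. Sample-Complexity Analysis

### 5.1. Complexity for Arbitrary Estimators

Our main result places no restriction on the estimator.

**Theorem 5.1.** *For all $\epsilon>0$ and $\sigma\ge0$,*
$$n^*(\epsilon)=\tilde\Theta\!\left(H\kappa+\kappa^{\nu+1}+\frac{d^{(1-\nu)_+}\kappa^\nu\sigma^2}{\epsilon^2}\right).$$
*The lower bound holds even if the estimator is told the transition function.*

*Proof.* Appendix B proves the lower bound. For the upper bound, apply Theorem 6.1 below with $u=q-1/\log\kappa$. In its notation, $K$ and $1/(1-\zeta)$ are $O(\log\kappa)$, $p$ is bounded, and $\nu\le\nu_u\le\nu+O(1/\log\kappa)$. Hence $M=\tilde O(\kappa^\nu)$ and $d^{(1-\nu_u)_+}\le d^{(1-\nu)_+}$. A budget $n\ge H$ provides at least $n/2$ transitions, and $\log d\le\log\kappa$. The two requirements on $n$ in Theorem 6.1 give the first two terms, and its error bound gives the third. ∎

The first term is the cost of seeing every feature direction. The second is the cost of identifying $\theta^*$, which must be paid even without noise. The third is the cost of averaging the noise. When $\nu\ge1$, the dimension matters only through the leverage.

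### 5.2. Complexity for Eligibility Traces

We now compare the rules of Section 4, assuming $\sigma>0$.

**Theorem 5.2.** *Raised RBIS has $\mathcal V(\beta)=\tilde O(d\kappa^\nu\sigma^2)$. Every trajectory-aware rule has $\mathcal V(\beta)=\tilde\Omega(d\kappa^\nu\sigma^2)$.*

For per-decision rules, a second exponent appears:
$$\bar\nu=\frac{\Lambda(2)}{2(q-1)\Lambda'(q)} .$$
Convexity gives $\Lambda(2)\ge(2-q)\Lambda'(q)$, so $\bar\nu\ge\nu$. The inequality is strict whenever $\rho$ takes two distinct positive values, because $\Lambda$ is then strictly convex.

**Theorem 5.3.** *Fix $\eta>0$. For all sufficiently large $\kappa$, every lagged per-decision rule has*
$$\mathcal V(\beta)\ge d\,\kappa^{\bar\nu-\eta}\sigma^2 ,$$
*and every per-decision rule also has $\mathcal V(\beta)\ge d\,\sigma^2e^{(H-1)\Lambda(2)/2}/H$.*

*Proof (sketch; full proofs of both theorems are in Appendix C).* The cuts made by Raised RBIS have total expected size at most $B^{1-q}$. This is too small to make $G$ singular for features of leverage $\kappa$, and the resulting trace has second moment about $B^{2-q}\approx\kappa^\nu$.

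For the lower bounds, halve the feature $h$ at the start of the Ratio Tightrope. The first update then pushes $\theta$ away from the solution, and only credit carried back from the goal can offset it. A trajectory-aware rule can carry this credit while capping the largest products. A per-decision rule must leave nearly every ratio uncut for as long as a successful episode takes to reach the goal, so it inherits the variance of IS. ∎

### 5.3. Examples of Efficiency and Inefficiency

**Example 5.4 (Deterministic Target).** Suppose $\pi_0$ always takes an action that $\mu_0$ takes with probability $1/b$, where $\gamma^2b>1$. Then $\nu=\bar\nu=\log b/(2\log(1/\gamma))-1$. The Ratio Tightrope again rewards a single sequence of actions.

**Example 5.5 (A Rare Action).** Let $\gamma=0.99$, $\pi_0=(0.99,0.01)$, and $\mu_0=(0.9999,0.0001)$. Then $q\approx1.189$, $\nu\approx2.1$, and $\bar\nu\approx19.7$.

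**Example 5.6 (Long Horizons).** Fix $\pi_0\ne\mu_0$ and let $\gamma\to1$. Then $q\to1$, $\Lambda'(q)\to\mathrm{KL}(\pi_0\|\mu_0)$, and $\Lambda(2)\to D_2(\pi_0\|\mu_0)$. Hence
$$\nu\sim\frac{\mathrm{KL}(\pi_0\|\mu_0)}{2(1-\gamma)},\qquad\bar\nu\sim\frac{D_2(\pi_0\|\mu_0)}{2(1-\gamma)} .$$

**Counterexample 5.7 (Unit Thresholds).** Suppose $0\le\beta_{k,t}\le1$, as in Tree Backup, Retrace, Recursive Retrace, Truncated IS, and the original RBIS. For large $\kappa$, some one-dimensional problem in $\mathcal P$ has $G<0$, so the expected semi-gradient update diverges. Appendix C.1 verifies this. The threshold of RBIS must therefore be raised.

### 5.4. Discussion

**Assumptions on the features.** We assume neither Bellman completeness nor a bound on the ratio of state distributions, and no bound depends on the number of states. The exponent in Example 5.6 grows with the effective horizon, in agreement with Wang et al. (2021). Theorem 5.1 gives its exact value for each pair of action distributions, together with a matching algorithm.

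**Which divergence matters.** Chatterjee & Diaconis (2018) showed that the sample size of ordinary IS is governed by the KL divergence rather than the variance. Example 5.6 is an analogue for bootstrapping methods. Tangri & Calliess (2026) compare the biases of cumulative and per-step clipping. Our comparison concerns estimators that all share the correct fixed point.

**Scope of the separation.** Theorems 5.2 and 5.3 concern the rules of Section 4. Methods whose weights depend on the features, or on events before the updated pair, are subject only to Theorem 5.1.

## 6. Capped Tempered Emphasis

Raised RBIS has the minimax exponent in $\kappa$, but it loses a factor $d^{\min(\nu,1)}$. By Theorem 5.2, so does every rule in its class. We remove this factor by using the part of the trajectory that precedes the updated pair.

For $1<u<q$, let $\zeta$ be as in (1), and set
$$p=\frac u{2-u},\qquad \nu_u=\frac1{p-1}=\frac{2-u}{2(u-1)},\qquad K=\frac1{1-\zeta^{1/p}},\qquad M=(384K^p\kappa)^{\nu_u}.$$
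Capped Tempered Emphasis (CTE) solves (2) with $z_t=F_t\phi_t$. Here $F_t=1$ on the first step of each episode, and afterwards
$$F_t=\min\big(M,\ 1+(\gamma\rho_t)^{2-u}F_{t-1}\big). \tag{CTE}$$

With $u=1$ and no cap, this is the follow-on trace of Sutton et al. (2016). The recursive cap follows Munos et al. (2016), Yu et al. (2018), and Daley et al. (2023). Raising ratios to a power is an established device for covariate shift (Shimodaira, 2000). The next theorem shows that this particular power and cap give the optimal rate. It does not require realizability.

**Theorem 6.1.** *Suppose Condition 2.1 holds and the features have dimension $d$ and leverage at most $\kappa$. Let $\varepsilon_\infty=\min_\theta\|\phi^\top\theta-Q^\pi\|_\infty$. Run CTE on complete episodes containing*
$$n\ge\max\left(4H\kappa,\ \frac{32M\kappa}{1-\zeta}\right)\log(12d)$$
*transitions. With probability at least $2/3$, Equation (2) has a unique solution, and for an absolute constant $C$,*
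$$\|\phi^\top\hat\theta-Q^\pi\|_\mu^2\le\frac C{(1-\zeta)^2}\left(\frac{\sigma^2M\,d^{(1-\nu_u)_+}\log(1+M\kappa)}n+K\varepsilon_\infty^2\right).$$

*Proof (sketch; full proof in Appendix D).* A weighted Cauchy–Schwarz inequality charges each bootstrap to the emphasis of the next step. The part of this charge that the cap removes is too small to matter at leverage $\kappa$. A matrix martingale bound transfers the resulting positivity to the observed data. Finally, we bound the noise in the norm defined by the emphasized features. ∎

With $u=q-1/\log\kappa$, the approximation error is amplified only by a power of $\log\kappa$. The factor $\kappa^\nu$ thus affects the amount of data needed, but not the accuracy that can eventually be reached.

## 7. Conclusion

We determined the minimax sample complexity of off-policy evaluation from trajectories when only the target's value function is linear. A bounded trajectory-aware trace attains it. Raised RBIS is optimal among ordinary eligibility traces, and per-decision rules are generally worse by a power of the leverage or more.

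Our results are sharp up to factors that depend on the discount and the action distributions, and these factors can be large when $\nu$ is large. We have not tested the algorithms empirically. We also have not shown that $\bar\nu$ is the exact exponent for lagged per-decision rules. Natural next steps are a matching finite-sample analysis of incremental updates, the case of an unknown behavior policy, and control.

## A. Proof of Lemma 3.1

Extend $A_1,A_2,\dots$ to an infinite i.i.d. sequence. Since $\Lambda(q)=0$, the process $Y_t^q$ is a martingale with mean $1$. Following Siegmund (1976), let $\tilde{\Pr}$ be the law under which the actions are i.i.d. with probabilities $\mu_0(a)(\gamma\rho(a))^q$. For any variable $U$ determined by time $\tau$,
$$\mathbb E[U;\tau\le N]=\tilde{\mathbb E}[UY_\tau^{-q};\tau\le N]. \tag{3}$$
Under $\tilde\Pr$, the process $\log Y_t$ is a random walk with bounded steps and drift $\Lambda'(q)>0$. By the strong law of large numbers,
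$$\tau/\log L\to1/\Lambda'(q)\quad\tilde\Pr\text{-almost surely as }L\to\infty. \tag{4}$$

(a) The bound on $N$ follows from its definition. Optional stopping gives $L^q\alpha\le\mathbb E[Y_\tau^q;\tau\le N]\le1$.

(b) An episode contains at most one goal, so $0\le h\le1$. If $Y_k=0$ or $\tau<k$, then $h(X_k)=0$. Otherwise, the IS formula and optional stopping give
$$h(X_k)=\frac{\mathbb E[Y_\tau;\tau\le N\mid X_k]}{Y_k}\le\frac{L^{1-q}\,\mathbb E[Y_\tau^q;\tau\le N\mid X_k]}{Y_k}\le(Y_k/L)^{q-1}.$$
Let $\rho_{\max}=\max_a\rho(a)$, so that $Y_\tau\le\rho_{\max}L$. By (4), $\tilde\Pr(\tau\le N)\ge1/2$ for large $L$. Then (3) gives
$$h_0=\tilde{\mathbb E}[Y_\tau^{1-q};\tau\le N]\ge\tfrac12(\rho_{\max}L)^{1-q}.$$

(c) We have $\|f\|_\mu^2\ge h_0^2/(4(N+1))$. The leverage is therefore at most $4(N+1)L^{2q-2}/c_0^2=O(\kappa'/\log\kappa')$. This is at most $\kappa'$ when $\kappa_0$ is large. ∎

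We record one more fact. Jensen's inequality makes $\Lambda$ negative on $(0,1]$, and convexity makes it negative on $[1,q)$. Since $0<2q-2<q$,
$$\mathbb E[Y_k^{2q-2}]=\tilde{\mathbb E}[Y_k^{q-2}]=\omega^k,\qquad\omega:=e^{\Lambda(2q-2)}<1. \tag{5}$$

## B. Proof of the Lower Bound in Theorem 5.1

It suffices to establish each of the three terms separately. In each construction, only the rewards depend on $\theta^*$.

**The term $\kappa^{\nu+1}$.** Use the Ratio Tightrope with $\kappa'=\kappa$, feature $h$, and deterministic reward $\theta^*$ at the goals. Transitions are deterministic, so $\xi_t=0$ and the problem lies in $\mathcal P$.

Consider the two values $\theta^*=\pm2\epsilon/\|h\|_\mu$. No estimate is accurate for both, and the data agree unless a goal is visited. The two success probabilities therefore sum to at most $1+n\alpha/\ell$. They must sum to at least $4/3$, so
$$n\ge\frac\ell{3\alpha}\ge\frac{L^q}3=\tilde\Omega(\kappa^{\nu+1}).$$

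**The term $H\kappa$.** Call a chain of states that is traversed regardless of the actions a *corridor*. With probability $1/\kappa$, an episode follows a corridor of length $H$ with feature $1$. Its rewards are $(1-\gamma)\theta^*$, except for a final reward of $\theta^*$. Otherwise, the episode follows a corridor of length $H$ with feature $0$ and no reward. This problem is realizable and has leverage $\kappa$. The same two-point argument gives $n\ge H\kappa/3$.

**The noise term.** Assume $\sigma>0$. Let $j\in\{1,d\}$ and $\kappa'=\kappa/j$. If $\kappa'\ge\kappa_0$, take the Ratio Tightrope for $\kappa'$ as a base MDP. Lemma 3.1 gives $\ell\|h\|_\mu^2/\alpha\ge h_0^2/\alpha\ge c_0^2L^{2-q}$. If $\kappa'<\kappa_0$, take a one-step base MDP in which every pair is a goal, so that $\ell=\alpha=1$ and $h\equiv1$. In both cases $h$ has leverage at most $\kappa'$, and
$$\ell\|h\|_\mu^2/\alpha=\tilde\Omega\big((\kappa/j)^\nu\big), \tag{6}$$
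where the norm is that of the base MDP.

Start each episode in one of $j$ copies of the base MDP, chosen uniformly. In copy $i$, the feature vector is $h$ times the $i$th unit vector, and goals pay an $\mathcal N(\theta_i^*,\sigma^2)$ reward. The leverage is at most $j\kappa'=\kappa$, so the problem lies in $\mathcal P$. The squared error of an estimate is $\|h\|_\mu^2\,|\hat\theta-\theta^*|^2/j$.

Let $m=n\alpha/\ell$, which bounds the expected number of goal visits, and let $v=\sigma^2j/(40m)$. Draw the coordinates of $\theta^*$ independently from $\mathcal N(0,2v)$. By Markov's inequality, there are at most $10m$ goal visits with probability at least $0.9$. On that event, some $j'\ge j/2$ copies have at most $20m/j$ visits each. The corresponding coordinates have independent Gaussian posteriors, with precision at most
$$\frac1{2v}+\frac{20m}{j\sigma^2}=\frac1v .$$

Among balls of a given radius, a Gaussian puts the most mass on the one centered at its mean (Anderson's inequality). On this event, the posterior probability that $|\hat\theta-\theta^*|^2\le vj/24$ is therefore at most
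$$\Pr(\chi^2_{j'}\le j'/12)\le(e/12)^{j'/2}<1/2 ,$$
by the Chernoff bound.

If $\epsilon^2\le\|h\|_\mu^2v/24$, the average success probability is thus at most $0.6$. Success probability $2/3$ consequently requires
$$n>\frac{j\sigma^2}{960\,\epsilon^2}\cdot\frac{\ell\|h\|_\mu^2}\alpha=\tilde\Omega\!\left(\frac{j^{1-\nu}\kappa^\nu\sigma^2}{\epsilon^2}\right),$$
by (6). Take $j=d$ if $\nu<1$, and $j=1$ otherwise. ∎

## C. Proofs for Eligibility Traces

Before the last step of an episode, $\psi_t$ is the conditional mean of $\gamma\rho_{t+1}\phi_{t+1}$ given the history through $S_{t+1}$. Rearranging the sum that defines $G$ gives
$$G=\frac1\ell\sum_k\mathbb E\big[\phi_k(\phi_k-(Z\phi)(X_k))^\top\big], \tag{7}$$
where
$$(Zf)(X_k)=\mathbb E\Big[\sum_{t>k}(\gamma\rho_tw_{k,t-1}-w_{k,t})f(X_t)\,\Big|\,X_k\Big].$$
This is the error operator of Daley et al. (2023). Its coefficients are nonnegative for every trajectory-aware rule.

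### C.1. Two Test Problems

When the policies are $\pi_0$ and $\mu_0$ everywhere, $w_{k,t}$ depends only on $A_{k+1},\dots,A_t$. It is independent of $X_k$ and has the same law as $w_{0,t-k}$.

**Lemma C.1.** *Let $\beta$ be a trajectory-aware rule.*

*(a) For every $\ell\le H$, we have $\mathcal V(\beta)\ge\frac{d\sigma^2}\ell\sum_{t<\ell}\mathbb E[w_{0,t}^2]$.*

*(b) If $\mathcal V(\beta)<\infty$, then on the Ratio Tightrope with $\kappa'=\kappa$,*
$$\mathbb E\Big[\sum_{k\le\tau}w_{k,\tau}h(X_k);\ \tau\le N\Big]>\frac{h_0^2}4\ge\frac{c_0^2}4L^{2-2q}. \tag{8}$$

*Proof.* In both parts, let all rewards be independent $\mathcal N(0,\sigma^2)$ variables. Then $Q^\pi=0$, which any features represent.

(a) Start uniformly in one of $d$ corridors of length $\ell$, and use their indicators as features. Then $\Sigma=I/d$ and the leverage is $d\le\kappa$. We have $G=aI/d$ for a scalar $a$. The definition of $G$ gives $a>0$, and (7) gives $a\le1$. Since the weights are nonnegative,
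$$\Gamma\succeq\frac{\sigma^2}{d\ell}\sum_{t<\ell}\mathbb E[w_{0,t}^2]\,I .$$
Substituting into the asymptotic risk proves the claim.

(b) Let $P_\pi$ be the transition operator of $\pi$ on state-action pairs, equal to zero on the last step. Define
$$\mathcal E(f,f')=\mathbb E\sum_t\sum_{k\le t}w_{k,t}f(X_k)\,(f'-\gamma P_\pi f')(X_t).$$
A scalar feature $f$ has $G=\mathcal E(f,f)/\ell$. The function $h-\gamma P_\pi h$ is the indicator of the goals. Thus $\mathcal E(h,h)$ is the left side of (8), and it is positive.

Let $g$ equal $h_0$ at step $0$ and vanish elsewhere. Then $P_\pi g=0$, so $\mathcal E(h,g)=\mathcal E(g,g)=h_0^2$. Also $\mathcal E(g,h)\ge0$. For $f_s=h-sg$, it follows that
$$\mathcal E(f_{1/2},f_{1/2})\le\mathcal E(h,h)-h_0^2/4. \tag{9}$$
The first step of $f_{1/2}$ is the $\theta\to2\theta$ example of Tsitsiklis & Van Roy (1996).

For $s\in[0,1/2]$, the feature $f_s$ has leverage at most $\kappa$ by Lemma 3.1(c). Its values of $\Sigma$ and $\Gamma/\sigma^2$ are at least $h_0^2/(4\ell)$. If (8) fails, then $G$ is positive at $s=0$ and nonpositive at $s=1/2$. By continuity it takes arbitrarily small positive values, so the risk $\Sigma\Gamma/G^2$ is unbounded. ∎

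Inequality (9) uses only $w_{k,t}\ge0$ and $w_{k,k}=1$. If $\beta_{k,t}\le1$, then $\mathcal E(h,h)\le\alpha/(1-\gamma)\le L^{-q}/(1-\gamma)$. Since $q<2$, this is below $h_0^2/4$ for large $L$. This verifies Counterexample 5.7.

### C.2. Proof of Theorem 5.2

**Upper bound.** The risk is unchanged by invertible linear maps of the features, so assume $\Sigma=I$.

Fix $k$. Write $w_t=w_{k,t}$ and $\tilde w_t=\gamma\rho_tw_{t-1}$, so that $w_t=\min(B,\tilde w_t)$. Convexity of $x^q$ gives
$$\tilde w_t-w_t\le B^{1-q}(\tilde w_t^q-w_t^q).$$
Condition 2.1 gives $\mathbb E[\tilde w_t^q\mid X_k]\le\mathbb E[w_{t-1}^q\mid X_k]$. The sum over $t$ therefore telescopes, and the row sums of $Z$ are at most $B^{1-q}=1/(2\sqrt\kappa)$.

For $f=\phi^\top y$, we have $\|f\|_\mu=|y|$ and $\|f\|_\infty\le\sqrt\kappa|y|$. Hence $\|Zf\|_\infty\le|y|/2$. By (7), $y^\top Gy\ge|y|^2/2$, so $\|G^{-1}\|\le2$. The risk is then at most $4\sigma^2\frac1\ell\sum_t\mathbb E|z_t|^2$.

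Because $w_{k,t}\le B$, inequality (1) gives $\mathbb E[w_{k,t}^2\mid X_k]\le B^{2-u}\zeta^{t-k}$. By Minkowski's inequality,
$$(\mathbb E|z_t|^2)^{1/2}\le B^{1-u/2}\sum_{k\le t}\zeta^{(t-k)/2}(\mathbb E|\phi_k|^2)^{1/2}.$$
Young's convolution inequality and $\frac1\ell\sum_k\mathbb E|\phi_k|^2\le d$ now give
$$\mathcal V(\beta)\le\frac{4\sigma^2d\,B^{2-u}}{(1-\sqrt\zeta)^2}.$$
Take $u=q-1/\log\kappa$ and use $B^{2-q}=(4\kappa)^\nu$.

**Lower bound.** We may assume $\mathcal V(\beta)<\infty$. Let $m_2=\sum_{t\le N}\mathbb E[w_{0,t}^2]$. Using independence and applying Cauchy–Schwarz twice, the left side of (8) is at most
$$\sum_{k\le t\le N}\big(\mathbb E[h(X_k)^2]\,\mathbb E[w_{0,t-k}^2]\,\Pr(\tau=t)\big)^{1/2}\le\sqrt{m_2\alpha}\,\sum_{k\le N}\big(\mathbb E[h(X_k)^2]\big)^{1/2}.$$
By Lemma 3.1 and (5), this is at most $\sqrt{m_2}\,L^{1-3q/2}/(1-\sqrt\omega)$. Comparing with (8) gives $m_2=\Omega(L^{2-q})=\tilde\Omega(\kappa^\nu)$. Apply Lemma C.1(a) with $\ell=N+1$. ∎

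### C.3. Proof of Theorem 5.3

Again assume $\mathcal V(\beta)<\infty$. For actions with $\rho(a)>0$, let $\lambda_j(a)=c_j(a)/\rho(a)\in[0,1]$. Put $\lambda_{k,t}=\prod_{i=k+1}^t\lambda_{i-k}(A_i)$. On $\{k\le\tau\le N\}$, we have $w_{k,\tau}=\lambda_{k,\tau}Y_\tau/Y_k$. Substituting this, Lemma 3.1(b), and (3) into (8) gives
$$\frac{c_0^2}4\le\tilde{\mathbb E}\Big[\sum_{k\le\tau}Y_k^{q-2}\lambda_{k,\tau};\ \tau\le N\Big].$$

Fix $\eta'\in(0,1)$ and let $J=\lfloor(1-\eta')\log L/\Lambda'(q)\rfloor\le N$. All factors lie in $[0,1]$, so
$$\lambda_{k,\tau}\le\lambda_{k,k+J}+\mathbf 1\{\tau<k+J\}.$$
By independence and (5),
$$\frac{c_0^2}4\le\frac1{1-\omega}\prod_{j=1}^J\tilde{\mathbb E}[\lambda_j]+\tilde{\mathbb E}\sum_{k\ge0}Y_k^{q-2}\,\mathbf 1\{\tau<k+J\}.$$
The last term does not involve the rule. By (4), each indicator tends to zero almost surely as $L\to\infty$. By (5), the sum $\sum_kY_k^{q-2}$ is integrable. The last term therefore tends to zero by dominated convergence. For large $\kappa$, uniformly over rules,
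$$\prod_{j=1}^J\tilde{\mathbb E}[\lambda_j]\ge b_1:=(1-\omega)c_0^2/8 .$$
In particular, each factor is at least $b_1$, and $\sum_{j\le J}(1-\tilde{\mathbb E}[\lambda_j])\le\log(1/b_1)$.

Let $\check{\mathbb E}$ denote expectation under the action distribution proportional to $\mu_0\rho^2$. This distribution has the same finite support as the action distribution under $\tilde\Pr$, so the two are within a constant factor $D$ of each other. Thus $x_j=\check{\mathbb E}[\lambda_j]$ satisfies
$$x_j\ge b_1/D,\qquad\sum_{j\le J}(1-x_j)\le D\log(1/b_1).$$
Since $\log x\ge-(1-x)/x$, the product $\prod_{j\le J}x_j$ is at least a constant $b_2>0$. Jensen's inequality then gives
$$\mathbb E[w_{0,J}^2]=e^{J\Lambda(2)}\prod_{j=1}^J\check{\mathbb E}[\lambda_j^2]\ge b_2^2\,e^{J\Lambda(2)}=\kappa^{(1-\eta')\bar\nu-o(1)}. \tag{10}$$
Choose $\eta'<\eta/\bar\nu$. Lemma C.1(a) with $\ell=N+1$ proves the first claim.

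If the coefficient does not depend on the lag, then $\mathbb E[w_{0,t}^2]=(\mathbb E[w_{0,1}^2])^t$. For large $J$, inequality (10) forces $\mathbb E[w_{0,1}^2]\ge e^{\Lambda(2)/2}$. Lemma C.1(a) with $\ell=H$ proves the second claim. ∎

## D. Proof of Theorem 6.1

We use the following form of the matrix Chernoff argument.

**Lemma D.1.** *Let $W_1,\dots,W_n$ be adapted $d\times d$ matrices with $0\preceq W_t\preceq bI$. Let $\bar W_t$ be the conditional mean of $W_t$ given the past. For each $s\in(0,1]$, with probability at least $11/12$,*
$$\Big(1-\frac s2\Big)\sum_t\bar W_t\preceq\sum_tW_t+\frac bs\log(12d)\,I .$$

*Proof.* Rescale so that $b=1$. For a fixed symmetric matrix $D$ and a bounded random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}e^{D+X}\le\operatorname{tr}e^{D+\log\mathbb Ee^X}$$
(Tropp, 2012, Corollary 3.3). We have $e^{-sx}\le1-(1-e^{-s})x$ on $[0,1]$, and $\log x\le x-1$. Hence
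$$\log\mathbb E[e^{-sW_t}\mid\text{past}]\preceq-(1-e^{-s})\bar W_t .$$
The trace exponential is monotone, so $\operatorname{tr}\exp\sum_{k\le t}\big((1-e^{-s})\bar W_k-sW_k\big)$ is a supermartingale starting at $d$. By Markov's inequality, the final exponent is at most $\log(12d)I$ with probability at least $11/12$. Divide by $s$ and use $1-e^{-s}\ge s-s^2/2$. ∎

We may assume $\Sigma=I$, so that $|\phi(x)|^2\le\kappa$. Concatenate the episodes and number the transitions $1,\dots,n$. A bar denotes the conditional mean given the history through $S_t$, before $A_t$ is drawn. We write $|y|_V^2=y^\top Vy$.

Let $\tilde F_t$ be the value of $F_t$ before the cap is applied, and define
$$O_t=\tilde F_t-F_t,\qquad W_t=(F_t-1)\phi_t\phi_t^\top,$$
$$V_t=nI+\sum_{k\le t}F_k\phi_k\phi_k^\top,\qquad\hat G=\sum_{t\le n}F_t\phi_t(\phi_t-\psi_t)^\top .$$

**Step 1: moments of the trace.** Since $(2-u)p=u$, inequality (1) and Minkowski's inequality give $\|\tilde F_t\|_{L^p}\le1+\zeta^{1/p}\|\tilde F_{t-1}\|_{L^p}$. By induction, $\mathbb E[\tilde F_t^p]\le K^p$. Consequently,
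$$\mathbb E[O_t]\le\mathbb E[\tilde F_t;\tilde F_t>M]\le K^pM^{1-p}=\frac1{384\kappa}. \tag{11}$$

**Step 2: three likely events.** Each of the following holds with probability at least $11/12$:
$$\sum_t\phi_t\phi_t^\top\succeq\frac n4I,\qquad\frac{1+\zeta}2\sum_t\bar W_t\preceq\sum_tW_t+\frac n{32}I,\qquad\kappa\sum_t\bar O_t\le\frac n{32}. \tag{12}$$
For the first, apply Lemma D.1 to the per-episode sums of $\phi_t\phi_t^\top$, which have mean $\ell I$, with $b=H\kappa$ and $s=1$. For the second, apply it to $W_t$ with $b=M\kappa$ and $s=1-\zeta$. Both use the assumed lower bound on $n$. The third follows from (11) and Markov's inequality.

**Step 3: positivity of $\hat G$.** Suppose $t$ is not the last step of an episode, and condition on the history through $S_{t+1}$. For any vector $y$, Cauchy–Schwarz and (1) give
$$(y^\top\psi_t)^2=\big(\mathbb E[\gamma\rho_{t+1}\,y^\top\phi_{t+1}]\big)^2\le\zeta\,\mathbb E\big[(\gamma\rho_{t+1})^{2-u}(y^\top\phi_{t+1})^2\big].$$
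The case $u=1$ of this inequality is the Jensen step in Hallak et al. (2016).

Multiply by $F_t$ and use $(\gamma\rho_{t+1})^{2-u}F_t=F_{t+1}-1+O_{t+1}$. This gives
$$F_t\psi_t\psi_t^\top\preceq\zeta\bar W_{t+1}+\kappa\bar O_{t+1}I .$$
On last steps, $\psi_t=0$. Since $2\zeta/(1+\zeta)\le(1+\zeta)/2\le1$, the last two events in (12) imply
$$\sum_tF_t\psi_t\psi_t^\top\preceq\frac{1+\zeta}2\sum_t(F_t-1)\phi_t\phi_t^\top+\frac n{16}I .$$
Now use the scalar inequality $2a(a-b)\ge a^2-b^2$, followed by the first event in (12):
$$\begin{aligned}\hat G+\hat G^\top&\succeq\sum_tF_t(\phi_t\phi_t^\top-\psi_t\psi_t^\top)\\&\succeq\frac{1-\zeta}2\sum_tF_t\phi_t\phi_t^\top+\frac{1+\zeta}2\sum_t\phi_t\phi_t^\top-\frac n{16}I\ \succeq\ \frac{1-\zeta}{16}V_n .\end{aligned}$$
In particular, $\hat G$ is invertible, so (2) has a unique solution.

Let $\theta^\circ$ attain $\varepsilon_\infty$. Put $y=\hat\theta-\theta^\circ$ and $U=\sum_tF_t\phi_t\delta_t(\theta^\circ)$. Equation (2) says that $\hat Gy=U$. Hence
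$$\frac{1-\zeta}{32}|y|_{V_n}^2\le y^\top U\le|y|_{V_n}|U|_{V_n^{-1}} .$$
Since $V_n\succeq nI$, on the events (12) we have
$$|y|^2\le\frac{32^2}{(1-\zeta)^2\,n}\,|U|^2_{V_n^{-1}}. \tag{13}$$

**Step 4: the noise.** Let $U_t=\sum_{k\le t}F_k\phi_k\xi_k$. The matrix $V_t$ is determined before $\xi_t$ is drawn, and $V_t\succeq V_{t-1}$. As in Lai & Wei (1982), the cross term has mean zero, so
$$\mathbb E|U_t|^2_{V_t^{-1}}\le\mathbb E|U_{t-1}|^2_{V_{t-1}^{-1}}+\sigma^2\,\mathbb E\big[F_t^2|\phi_t|^2_{V_t^{-1}}\big].$$

We have two bounds on the last term. First, $|\phi_t|^2_{V_t^{-1}}\le\kappa/n$. Second, the matrix determinant lemma gives
$$\sum_tF_t|\phi_t|^2_{V_t^{-1}}=\sum_t\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le\log\frac{\det V_n}{\det V_0}\le d\log(1+M\kappa).$$
Fix $x\ge0$. Use the second bound on steps with $F_t\le x$, and the first on the others:
$$\mathbb E|U_n|^2_{V_n^{-1}}\le\sigma^2\Big(xd\log(1+M\kappa)+\kappa\max_t\mathbb E[F_t^2;F_t>x]\Big).$$

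If $\nu_u\ge1$, then $p\le2$. Take $x=0$, so that the bracket is at most $\kappa K^pM^{2-p}\le M$.

If $\nu_u<1$, then $p>2$. Take $x=Md^{-\nu_u}$, so that $x^{p-1}=384K^p\kappa/d$. The second term in the bracket is then at most $\kappa K^px^{2-p}\le xd$, and $xd=Md^{1-\nu_u}$.

In both cases,
$$\mathbb E|U_n|^2_{V_n^{-1}}\le3\sigma^2M\,d^{(1-\nu_u)_+}\log(1+M\kappa). \tag{14}$$

**Step 5: the approximation error.** We have $|\delta_t(\theta^\circ)-\xi_t|\le2\varepsilon_\infty$. For every vector $y'$, Cauchy–Schwarz gives
$$y'^\top(U-U_n)\le2\varepsilon_\infty\,|y'|_{V_n}\Big(\sum_tF_t\Big)^{1/2}.$$
Since $\mathbb E[F_t]\le K$, it follows that $\mathbb E|U-U_n|^2_{V_n^{-1}}\le4nK\varepsilon_\infty^2$.

Combine this with (14) and apply Markov's inequality. With probability at least $11/12$,
$$|U|^2_{V_n^{-1}}\le24\Big(3\sigma^2M\,d^{(1-\nu_u)_+}\log(1+M\kappa)+4nK\varepsilon_\infty^2\Big).$$
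This event and the three in (12) hold together with probability at least $2/3$. Substituting into (13) and using $\|\phi^\top\hat\theta-Q^\pi\|_\mu\le|y|+\varepsilon_\infty$ completes the proof. ∎
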